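\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\Qt}{\widetilde{Q}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Hoeffding's inequality for the collapsed chains of a continuous-time Markov chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuous-time Markov chain (CTMC) satisfies Hoeffding's inequality with a constant given by its $\mathcal{L}^2(\pi)$-spectral gap $\lambda(Q)$, and so does every chain obtained from it by collapsing sets of states to points. An irreversible chain may itself have a much better constant. In this paper, we determine how much of this gain survives collapsing. More precisely, let $\eta_k(Q)$ be the best Hoeffding constant common to all finite chains obtained by collapsing at most $k$ sets. For every irreducible and positive recurrent CTMC on a countable state space and every $1\le k\le\infty$, we prove that, up to universal factors,
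\[
\eta_k(Q)\asymp\inf\left\{-\pi(u\,Qu)+\frac1k\,\pi\big(|u\,Qu|\big):\ \pi(u)=0,\ \pi(u^2)=1\right\},
\]
where $u$ is constant outside a finite set. For $k=1$ this is of the order of the singular value gap, and for $k=\infty$ it is $\lambda(Q)$. We also show that every chain has collapsed chains with a real eigenvalue of the order of $\lambda(Q)$. The proofs rest on a selection of nearly disjoint cuts and a count of level crossings.
\end{abstract}

\section{Introduction}

Hoeffding's inequality \cite{hoeffding} says that the mean of $n$ independent random variables with values in $[a,b]$ exceeds its expectation by $\varepsilon$ with probability at most $\exp\{-2n\varepsilon^2/(b-a)^2\}$. For Markov chains, the sample size has to be discounted by a measure of dependence, most often a spectral gap. Le\'on and Perron \cite{leon} found the sharp discount for finite reversible chains in discrete time, and Fan et al.\ \cite{fan} treated general chains and time-dependent functions.

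In continuous time, an early bound is due to Lezaud \cite{lezaud}. Liu, Liu and Zhou \cite{llz} proved that a CTMC with $\mathcal{L}^2(\pi)$-spectral gap $\lambda(Q)$ and a regular symmetrized $Q$-matrix satisfies
\begin{equation}\label{hoeffding}
\mathbb{P}_\pi\left(\frac1t\int_0^t g(X_s)\,\mathrm{d}s-\pi(g)\ge\varepsilon\right)\le\exp\left\{-\frac{\eta\, t\varepsilon^2}{(b-a)^2}\right\}
\end{equation}
with $\eta=\lambda(Q)$, for all $g:E\to[a,b]$ and $t,\varepsilon>0$. Their method is to collapse the complement of a finite set to one state, prove (\ref{hoeffding}) for the collapsed chain, and let the finite set grow. The inequality can also be obtained from the work of Wu \cite{wu} and Guillin et al.\ \cite{glwy}, and the latter paper contains a converse for reversible processes.

For an irreversible chain, $\lambda(Q)$ depends only on the symmetrization of $Q$ and can be far too small. Chatterjee \cite{chatterjee} showed that the worst-case variance of time averages is governed instead by the singular value gap $\gamma(Q)\ge\lambda(Q)$; see \cite{eberle,xu} for continuous time. Huang and Li \cite{huang} and Zhu \cite{zhu} derived exponential inequalities from this gap.

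The two gaps behave differently under collapsing. The gap $\lambda(Q)$ never decreases, which for reversible chains is part of the contraction principle of Aldous and Fill \cite{aldous}. The gap $\gamma(Q)$ can decrease a great deal. This is why lifting, the operation inverse to collapsing, can accelerate a chain, as in the example of Diaconis et al.\ \cite{dhn}. Chen et al.\ \cite{clp} and Apers et al.\ \cite{apers} fixed the collapsed chain and studied how fast its lifts can be. Gaudilli\`ere and Landim \cite{gl} used collapsed chains in the study of irreversible capacities, and Bal\'azs and Folly \cite{balazs} showed that the usual monotonicity of electrical networks fails without reversibility.

In this paper, we fix the original chain and ask: \emph{what is the best constant in (\ref{hoeffding}) that its collapsed chains inherit, and how does it depend on the number of sets collapsed?} We have not found this question in the literature. The closest general result that we know is Cheeger's inequality \cite{lawler}. When the total jump rates are bounded by $q$, it yields two-state collapsed chains with gap $O(\sqrt{q\lambda(Q)})$. We show that, with more than two states allowed, the bound becomes $O(\lambda(Q))$, without any condition on the rates. Thus the constant of \cite{llz} is, for each individual chain and up to a universal factor, the best one that survives all collapses. We also find the answer for every finite number $k$ of collapsed sets. For $k=1$, the case used in \cite{llz}, it is the singular value gap.

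The paper is organized as follows. Section \ref{sec2} contains the definitions, the main results and two examples. The two theorems are proved in Section \ref{sec3}. In Section \ref{sec4}, we identify the case $k=1$ with the singular value gap.

\section{Main Results}\label{sec2}

We first fix the notation. Let $\{X_t,t\ge0\}$ be an irreducible and positive recurrent CTMC on a countable set $E$ with at least two elements. It has a totally stable and regular $Q$-matrix $Q$, transition function $P_t$ and invariant distribution $\pi$. We make no assumption on the symmetrized $Q$-matrix. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathcal{L}^2(\pi)$, and put $\pi(f;U)=\pi(f\one_U)$. The letters $c$ and $C$ denote positive universal constants, which may change from line to line. We make no attempt to optimize them.

Let $\mathcal{A}$ be the generator of $P_t$ on $\mathcal{L}^2(\pi)$. The spectral gap and the singular value gap are
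\[
\lambda(Q):=\inf_f\,-\langle\mathcal{A}f,f\rangle,\qquad \gamma(Q):=\inf_f\|\mathcal{A}f\|,
\]
where $f$ ranges over the domain of $\mathcal{A}$ subject to $\pi(f)=0$ and $\|f\|=1$. Either may be zero.

\begin{definition}
The Hoeffding constant $\eta(Q)$ is the largest $\eta\ge0$ such that (\ref{hoeffding}) holds for all $a<b$, all $g:E\to[a,b]$ and all $t,\varepsilon>0$.
\end{definition}

Put $F(x,y)=\pi(x)Q(x,y)$ for $x\ne y$, and $F(U,V)=\sum_{x\in U,y\in V}F(x,y)$ for disjoint sets $U,V$. Let $\mathcal{K}$ be the space of real functions on $E$ that are constant outside a finite set. For $u\in\mathcal{K}$, the function $Qu$ is $\pi$-integrable, $\pi(Qu)=0$, and
\[
D(u):=\frac12\sum_{x\ne y}F(x,y)\big(u(y)-u(x)\big)^2=-\pi(u\,Qu).
\]

\begin{definition}
Consider a partition of $E$ into finitely many, and at least two, nonempty blocks, of which at most one is infinite. The collapsed chain is the CTMC on the set of blocks with rates
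\[
\Qt(U,V)=\frac{F(U,V)}{\pi(U)},\qquad U\ne V.
\]
For $k\in\{1,2,\ldots,\infty\}$, let $\mathcal{C}_k$ be the family of collapsed chains in which at most $k$ blocks have more than one element, and put
\[
\eta_k(Q):=\inf\big\{\eta(\Qt):\Qt\in\mathcal{C}_k\big\}.
\]
\end{definition}

When $E$ is infinite, $\mathcal{C}_1$ consists of the augmented truncations used in \cite{llz}. A collapsed chain is irreducible, and its invariant distribution gives mass $\pi(U)$ to the block $U$. We identify functions of the block with functions on $E$ that are constant on blocks. For such a function $f$,
\begin{equation}\label{average}
\Qt f(U)=\frac{\pi(Qf;U)}{\pi(U)},\qquad -\langle\Qt f,f\rangle=D(f).
\end{equation}

Our first result concerns an unlimited number of collapsed sets. Its new content is the converse part.

\begin{theorem}\label{thm1}
Every collapsed chain satisfies $\eta(\Qt)\ge\lambda(\Qt)\ge\lambda(Q)$. Conversely, for any $\delta>\lambda(Q)$ there is a collapsed chain such that $\eta(\Qt)\le C\delta$ and $-\Qt$ has a real eigenvalue in $(0,C\delta]$. In particular,
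\[
\lambda(Q)\le\eta_\infty(Q)\le C\lambda(Q).
\]
\end{theorem}

\begin{remark}
All nonzero eigenvalues of $-\Qt$ have real part at least $\lambda(\Qt)$. Hence $\lambda(Q)$ is also, up to a universal factor, the infimum of the exponential convergence rates of the collapsed chains. In the language of lifting, every finite irreversible chain is a lift of a chain that converges at most $C$ times faster than the symmetrization of $Q$.
\end{remark}

To treat a limited number of sets, define for $1\le k\le\infty$
\[
\Lambda_k(Q):=\inf\left\{D(u)+\frac1k\,\pi\big(|u\,Qu|\big):\ u\in\mathcal{K},\ \pi(u)=0,\ \|u\|=1\right\}.
\]
We show in Lemma \ref{limit} that $\Lambda_\infty(Q)=\lambda(Q)$.

\begin{theorem}\label{thm2}
For every integer $k\ge1$, we have
\[
\frac1{40}\Lambda_k(Q)\le\frac1{10}\inf_{\Qt\in\mathcal{C}_k}\gamma(\Qt)\le\eta_k(Q)\le C\Lambda_k(Q).
\]
\end{theorem}

\begin{corollary}\label{cor}
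We have $c\,\gamma(Q)\le\eta_1(Q)\le C\gamma(Q)$. Moreover, for every integer $k\ge1$ and every $\Qt\in\mathcal{C}_k$,
\[
\gamma(\Qt)\ge\frac{c\,\gamma(Q)}{k}\qquad\text{and}\qquad\eta(\Qt)\ge\frac{c\,\gamma(Q)}{k}.
\]
\end{corollary}

\begin{remark}
The augmented truncations of an infinite chain therefore satisfy (\ref{hoeffding}) with a common positive constant if and only if $\gamma(Q)>0$. Read in the other direction, the corollary says that a lift which splits only $k$ states multiplies the singular value gap by at most $Ck$. This holds however many copies of these states are made, and neither chain needs to be reversible.
\end{remark}

\begin{example}[Directed Cycle]
Let $E=\mathbb{Z}/N\mathbb{Z}$, $N\ge3$, with jumps from $x$ to $x+1$ at rate one.
\end{example}
Here $\lambda(Q)\asymp N^{-2}$ and $\gamma(Q)\asymp N^{-1}$, and both are attained at the lowest Fourier mode. So $\Lambda_k(Q)\le\lambda(Q)+\gamma(Q)/k$, and the results above give
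\[
\eta_k(Q)\asymp\frac{1}{N\min\{k,N\}}.
\]
In particular, the factor $1/k$ in Corollary \ref{cor} has the right order.

\begin{example}[Ring of Cycles]
Arrange $m\ge3$ directed cycles of length $2m$, with unit rates, in a ring. Each cycle shares one state with each of its two neighbours, and these two states are antipodal on the cycle.
\end{example}
The distribution $\pi$ is uniform on $N=m(2m-1)$ states. A cosine of the position around the ring shows that $\lambda(Q)\le Cm^{-4}$. A cosine on the $m$ shared states, extended to be constant along the arcs leading into each of them, shows that $\Lambda_1(Q)\le Cm^{-3}$.

Now let $\pi(u)=0$ and $\|u\|=1$. Since $u$ changes sign, the total variation of $u|u|$ over the edges is at least $\|u\|_\infty^2\ge1$. An edge $(x,y)$ contributes at most $2|u(x)||u(y)-u(x)|+(u(y)-u(x))^2$, and $u(y)-u(x)=Qu(x)$ except on $2m$ edges. Hence
\[
\|u\|_\infty^2\le 2N\pi(|u\,Qu|)+2ND(u)+4\|u\|_\infty\sqrt{mND(u)},
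\]
which gives $\Lambda_m(Q)\ge1/(20mN)$. Thus $\eta_m(Q)\asymp\gamma(Q)\asymp m^{-3}$, while $\lambda(Q)+\gamma(Q)/m\asymp m^{-4}$. So $\Lambda_k(Q)$ cannot be replaced by $\lambda(Q)+\gamma(Q)/k$ in Theorem \ref{thm2}.

\section{Proofs of Theorems \ref{thm1} and \ref{thm2}}\label{sec3}

We use the following known result; see also \cite{wu,glwy}.

\begin{theorem}[{\cite[Theorem 3.2]{llz}}]\label{known}
If $E$ is finite, then $\eta(Q)\ge\lambda(Q)$.
\end{theorem}

We also use two standard facts. Let $\|\cdot\|_0$ be the operator norm on the mean-zero functions in $\mathcal{L}^2(\pi)$, and let $R_s=\int_0^\infty e^{-st}P_t\,\mathrm{d}t$. For $\beta>0$,
\begin{align}
\lambda(Q)\ge\beta&\iff\|P_t\|_0\le e^{-\beta t}\ \text{ for all }t>0,\label{semigroup}\\
\gamma(Q)\ge\beta&\iff\|R_s\|_0\le1/\beta\ \text{ for all }s>0.\label{resolvent}
\end{align}
The first follows by differentiating $\|P_tf\|^2$. The second holds because $\|(s-\mathcal{A})f\|\ge\|\mathcal{A}f\|$, with equality in the limit $s\downarrow0$.

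The proofs have four steps. Subsection \ref{sub1} gives the lower bounds. In Subsection \ref{sub2}, we construct slow collapsed chains from level sets and prove Theorem \ref{thm1}. In Subsection \ref{sub3}, we limit the number of collapsed sets for finite chains. Subsection \ref{sub4} treats infinite chains and completes the proof of Theorem \ref{thm2}. When $E$ is infinite, ${}_{(n)}E$ denotes a sequence of nonempty finite sets increasing to $E$.

\subsection{Lower bounds}\label{sub1}

\begin{lemma}\label{limit}
We have $\lambda(Q)=\Lambda_\infty(Q)$ and $\gamma(Q)\ge\inf_{\Qt\in\mathcal{C}_1}\gamma(\Qt)$.
\end{lemma}

\begin{proof}
For finite $E$ both claims are immediate, since $Q\in\mathcal{C}_1$. Let $E$ be infinite. For $u\in\mathcal{K}$, the forward equation gives
\begin{equation}\label{forward}
P_tu-u=\int_0^tP_sQu\,\mathrm{d}s\quad\text{in }\mathcal{L}^1(\pi).
\end{equation}
So $t^{-1}\langle u,u-P_tu\rangle\to D(u)$ as $t\downarrow0$, and (\ref{semigroup}) yields $\Lambda_\infty(Q)\ge\lambda(Q)$.

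Let ${}_{(n)}P_t$ be the transition function of the chain in which ${}_{(n)}E^c$ is collapsed. This chain can be coupled to agree with $X_t$ until the first exit from ${}_{(n)}E$. As $Q$ is regular, ${}_{(n)}P_t(x,y)\to P_t(x,y)$, and hence $\langle f,{}_{(n)}P_th\rangle\to\langle f,P_th\rangle$ for $f,h\in\mathcal{K}$. Since $\mathcal{K}$ is dense, the bounds on the right of (\ref{semigroup}) and (\ref{resolvent}) pass from these chains to $X_t$. By (\ref{average}), each of them has spectral gap at least $\Lambda_\infty(Q)$. Both claims follow.
\end{proof}

Apart from the absence of a prefactor, the next lemma is known \cite{huang,zhu}. We include a short proof, in which the exponential moment bound follows the method of Zhu \cite{zhu}.

\begin{lemma}\label{svg}
If $E$ is finite, then $\eta(Q)\ge\gamma(Q)/10$.
\end{lemma}

\begin{proof}
We may assume that $b-a=1$ and $\varepsilon\le1$. Put $\gamma=\gamma(Q)$, $h=g-\pi(g)$ and $Z_t=\int_0^th(X_s)\,\mathrm{d}s$, so that $\|h\|_\infty\le1$ and $\|h\|\le1/2$. Let $\theta=\gamma\varepsilon/2$, and let $T$ be an independent exponential time of rate $s=\theta^2/\gamma$. Regarding $h$ as a multiplication operator, we have $\mathbb{E}_\pi Z_T^n/n!=\langle1,(R_sh)^n1\rangle$. Split $\mathcal{L}^2(\pi)$ into constants and mean-zero functions. By (\ref{resolvent}), the norms of the four blocks of $R_sh$ are bounded by the entries of
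\[
W=\begin{pmatrix}0&1/(2s)\\1/(2\gamma)&1/\gamma\end{pmatrix}.
\]
Therefore
\[
\mathbb{E}_\pi e^{\pm\theta Z_T}\le\sum_{n\ge0}\theta^n(W^n)_{11}=\left(1-\frac{\theta^2}{4s(\gamma-\theta)}\right)^{-1}\le2.
\]
It follows that $\mathbb{E}_\pi e^{\theta Z_{t+T}}\le2e^{st}$. Since $Z_{t+T}-Z_t$ has the law of $Z_T$, the Cauchy--Schwarz inequality gives $\mathbb{E}_\pi e^{\theta Z_t/2}\le2e^{st/2}$. With $x=\gamma t\varepsilon^2$, we obtain $\mathbb{P}_\pi(Z_t\ge\varepsilon t)\le2e^{-x/8}$. This is at most $e^{-x/10}$ when $x\ge28$.

For $x\le28$, solve $-Qf=h$ with $\|f\|\le\|h\|/\gamma$. Then $\mathbb{E}_\pi Z_t^2=2\int_0^t\langle h,f-P_rf\rangle\,\mathrm{d}r\le t/\gamma$. Cantelli's inequality bounds the probability by $1/(1+x)$. This is at most $e^{-x/10}$ on $[0,28]$, because $\log(1+x)$ is concave and $\log29>2.8$.
\end{proof}

The number of collapsed sets enters through the following lemma. The computation is a discrete analogue of Tanaka's formula.

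\begin{lemma}\label{tanaka}
If $k<\infty$ and $\Qt\in\mathcal{C}_k$, then $\Lambda_k(Q)\le4\gamma(\Qt)$.
\end{lemma}

\begin{proof}
Choose $f$, constant on blocks, with $\pi(f)=0$, $\|f\|=1$ and $\|\Qt f\|=\gamma(\Qt)$. Then $D(f)\le\pi(|f\,\Qt f|)\le\gamma(\Qt)$. On one-point blocks we have $Qf=\Qt f$, so together they contribute at most $\gamma(\Qt)$ to $\pi(|f\,Qf|)$.

Let $U$ be any other block. Replacing $f$ by $-f$ if necessary, assume that $\alpha:=f(U)\ge0$. Put
\[
I_\pm=\sum_{V\ne U}F(U,V)\big(f(V)-\alpha\big)^\pm .
\]
Then $\pi(|Qf|;U)\le I_++I_-$ and $I_+-I_-=\pi(\Qt f;U)$. The function $\Qt(f-\alpha)^+$ has mean zero. It is at least $\Qt f$ on $\{f>\alpha\}$, it is nonnegative elsewhere, and its integral over $U$ is $I_+$. Hence $I_+\le\pi(|\Qt f|;f>\alpha)$, and
\[
\pi(|f\,Qf|;U)\le\alpha\big(2I_+-\pi(\Qt f;U)\big)\le2\alpha\,\pi(|\Qt f|;f\ge\alpha)\le2\gamma(\Qt).
\]
Summing over the blocks gives $\pi(|f\,Qf|)\le(2k+1)\gamma(\Qt)$, and the assertion follows.
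\end{proof}

Lemmas \ref{svg} and \ref{tanaka} prove the first two inequalities of Theorem \ref{thm2}.

\subsection{Collapsing along level sets}\label{sub2}

All our upper bounds on Hoeffding constants come from the next observation.

\begin{lemma}\label{escape}
Let $E$ be finite, let $B\subset E$ be nonempty, and let $o\notin B$. Suppose that $f(o)=1$, $f=0$ on $B$, and $Qf=0$ at all other states. Then
\[
\eta(Q)\le-\frac{Qf(o)}{\pi(B)^2}.
\]
\end{lemma}

\begin{proof}
By the maximum principle, $0\le f\le1$. So $\mu:=-Qf(o)\ge0$, and $Qf\ge-\mu f$ on $B^c$. Let $\tau$ be the hitting time of $B$. By Dynkin's formula, the function $p(t)=\mathbb{E}_of(X_{t\wedge\tau})$ satisfies $p'\ge-\mu p$. Hence $\mathbb{P}_o(\tau>t)\ge p(t)\ge e^{-\mu t}$. Taking $g=\one_{B^c}$ and $\varepsilon=\pi(B)$ in (\ref{hoeffding}), we obtain
\[
\pi(o)e^{-\mu t}\le\exp\{-\eta(Q)\pi(B)^2t\}.
\]
Now let $t\to\infty$.
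\end{proof}

Next we localize a test function to one range of its values, adapting the truncation method of Maz'ya \cite{mazya}. For $w\in\mathcal{K}$, put
\[
w^\circ=(w\vee0)\wedge1,\qquad A_w=\{w\ge1\},\qquad B_w=\{w\le0\},
\]
and
\[
J_k(w)=\sum_{x\ne y}F(x,y)\,|w(y)-w(x)|\,|w^\circ(y)-w^\circ(x)|+\frac1k\,\pi\big(|Qw|;0<w<1\big).
\]

\begin{lemma}\label{window}
Let $1\le k\le\infty$ and $\delta>\Lambda_k(Q)$. There is $w\in\mathcal{K}$ such that $A_w\ne\emptyset$ and
\[
\pi(B_w)\ge\frac12,\qquad\pi(B_w^c)\le8\pi(A_w),\qquad J_k(w)\le160\,\delta\,\pi(A_w).
\]
\end{lemma}

\begin{proof}
Take $u\in\mathcal{K}$ with $\pi(u)=0$, $\|u\|=1$ and $D(u)+\pi(|u\,Qu|)/k<\delta$. Changing its sign if necessary, assume that $u$ has a median $-m\le0$. Then $m/2\le\pi(u^-)=\pi(u^+)\le\|u^+\|/\sqrt2$. Since $u^-\le(-u-m)^++m$,
\[
1=\|u^+\|^2+\|u^-\|^2\le5\|u^+\|^2+2\|(-u-m)^+\|^2.
\]
So one of the functions $v=u$ and $v=-u-m$ has $\|v^+\|^2\ge1/7$. In both cases $\pi(v>0)\le1/2$ and $v^+\le|u|$.

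For $L>0$ put $w_L=v/L-1$, with sets $A_L=\{v\ge2L\}$ and $B_L=\{v\le L\}$. The number $L|w_L^\circ(y)-w_L^\circ(x)|$ is the length of the part of $[L,2L]$ lying between $v(x)$ and $v(y)$. Also, $\int_0^\infty\one_{\{L<s<2L\}}\,\mathrm{d}L/L=\log2$ for $s>0$. Hence
\[
\int_0^\infty J_k(w_L)\,L\,\mathrm{d}L\le2\log2\cdot D(u)+\frac{1}{2k}\pi(v^+|Qu|)\le2\delta\log2.
\]
On the other hand,
\[
\int_0^\infty\Big(\pi(A_L)-\frac18\pi(B_L^c)\Big)L\,\mathrm{d}L=\frac{\|v^+\|^2}{16}\ge\frac1{112}>\frac{2\log2}{160}.
\]
Thus $\pi(A_L)>\pi(B_L^c)/8+J_k(w_L)/(160\delta)$ for some $L$, and we take $w=w_L$.
\end{proof}

The following lemma is the central step. It selects level sets whose boundaries carry nearly disjoint parts of the flux. The chain collapsed along them then behaves like a birth and death process, so that irreversibility no longer helps it. Part (i) is a kind of converse to the inequality of Nash-Williams \cite{nash}, and the selection is in the spirit of Motzkin and Straus \cite{motzkin}.

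\begin{lemma}\label{cuts}
Let $v\in\mathcal{K}$ have minimum $0$ and maximum $1$, and let $0<\rho<1$. There are distinct sets $U_1\supset\cdots\supset U_n$ of the form $\{v\ge s\}$, $0<s\le1$, with the following properties. Put $M_{ij}=-\pi(Q\one_{U_j};U_i)$ and $r_i=1/M_{ii}$.
\begin{description}
\item[(i)] $\sum_ir_i\ge\rho/(4D(v))$.
\item[(ii)] The matrix $M$ is invertible. If all entries of a vector $y$ lie in $[\beta_0,\beta_1]$, where $0\le\rho\beta_1\le\beta_0$, then $(M^{-1}y)_i\ge(\beta_0-\rho\beta_1)r_i$ for all $i$.
\item[(iii)] Let $G_i=U_i\setminus U_{i+1}$ for $0\le i\le n$, where $U_0=E$ and $U_{n+1}=\emptyset$. There is a function $f$, constant on each $G_i$, with $f=0$ on $G_0$ and $f=1$ on $G_n$, such that
\[
\pi(Qf;G_i)=0\quad(0<i<n),\qquad-\pi(Qf;G_n)\le\frac{4D(v)}{\rho(1-\rho)}.
\]
\end{description}
\end{lemma}

\begin{proof}
We begin with the finite family $(U_i)_{i\in I}$ of all distinct sets $\{v\ge s\}$, $0<s\le1$, and define $M$ and $r$ for this family. If $U_i\subset U_j$, then
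\[
M_{ij}=F(U_i,U_j^c),\qquad M_{ji}=\pi(Q\one_{U_i};U_j^c)=F(U_j^c,U_i).
\]
So $M$ has nonnegative entries, and its diagonal is positive by irreducibility. Write $v=\sum_id_i\one_{U_i}$, where $d$ is a probability vector. Then $d^{\mathsf T}Md=D(v)$.

The function $\sum_iz_i-\rho^{-1}z^{\mathsf T}Mz$ attains its maximum over $[0,\infty)^I$ at some $z$. Testing with $\rho d/(2D(v))$ shows that the maximum is at least $\rho/(4D(v))$. If $z_i>0$, then
\[
\rho=\big((M+M^{\mathsf T})z\big)_i\ge2M_{ii}z_i .
\]
Hence $z_i\le r_i$ for all $i$. For $S\subset I$, define
\[
\Psi(S)=\sum_{i\in S}r_i-\frac1\rho\sum_{i,j\in S,\ i\ne j}M_{ij}r_ir_j.
\]
If each $i$ is put into $S$ independently with probability $z_i/r_i$, then
\[
\mathbb{E}\Psi(S)=\sum_iz_i-\frac1\rho\sum_{i\ne j}M_{ij}z_iz_j\ge\frac{\rho}{4D(v)}.
\]
Now fix a set $S$ that maximizes $\Psi$, keep only the sets $U_i$ with $i\in S$, and renumber them. Then (i) holds. Since removing an element cannot increase $\Psi(S)$,
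\begin{equation}\label{dominant}
\sum_{j\in S\setminus\{i\}}(M_{ij}+M_{ji})r_j\le\rho,\qquad i\in S.
\end{equation}

From now on, $M$ is restricted to $S$. The system $\sum_jM_{ij}r_jx_j=y_i$ can be written as
\[
x_i=y_i-\sum_{j\ne i}M_{ij}r_jx_j.
\]
By (\ref{dominant}), the right-hand side is a contraction in the maximum norm, so $M$ is invertible. For $y$ as in (ii), this contraction maps $[0,\beta_1]^n$ into its subset $[\beta_0-\rho\beta_1,\beta_1]^n$. The fixed point lies there, which proves (ii).

Finally, let $\zeta=M^{-1}(1,\ldots,1)^{\mathsf T}$ and $R=\sum_i\zeta_i$. By (ii), $R\ge(1-\rho)\sum_ir_i$. The function $f=R^{-1}\sum_j\zeta_j\one_{U_j}$ satisfies $-\pi(Qf;U_i)=1/R$ for $1\le i\le n$. Taking differences and using (i) gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
The first assertion follows from Theorem \ref{known}, (\ref{average}) and Lemma \ref{limit}.

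Let $\delta>\lambda(Q)=\Lambda_\infty(Q)$. Take $w$ from Lemma \ref{window} with $k=\infty$, and write $A=A_w$, $B=B_w$. Then $D(w^\circ)\le J_\infty(w)/2\le80\delta\pi(A)$. Apply Lemma \ref{cuts} with $v=w^\circ$ and $\rho=1/32$, and let $\Qt$ be the collapsed chain with blocks $G_0,\ldots,G_n$. We have $G_0\supset B$ and $G_n\supset A$. So part (iii), (\ref{average}) and Lemma \ref{escape} give
\[
\eta(\Qt)\le\frac{CD(w^\circ)}{\pi(G_n)\pi(G_0)^2}\le C\delta.
\]

To find the eigenvalue, let
\[
\Gamma_{ij}=\mathrm{Cov}_\pi(\one_{U_i},\one_{U_j})=\pi(U_i\cap U_j)\big(1-\pi(U_i\cup U_j)\big).
\]
As $A\subset U_i\subset B^c$, all entries of $\Gamma$ lie in $[\pi(A)/2,8\pi(A)]$. By part (ii), $(M^{-1}\Gamma)_{ij}\ge r_i\pi(A)/4>0$. The Perron root $\theta$ of $M^{-1}\Gamma$ is at least its smallest column sum, so part (i) gives
\[
\theta\ge\frac{\pi(A)}4\sum_ir_i\ge\frac{1}{40960\,\delta}.
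\]
Let $z$ be a Perron vector, so that $\Gamma z=\theta Mz$. Put $h=\sum_jz_j(\one_{U_j}-\pi(U_j))\ne0$. The functions $h$ and $-\theta\Qt h$ have the same inner products with $1,\one_{U_1},\ldots,\one_{U_n}$, and these span the functions that are constant on blocks. Hence $-\Qt h=h/\theta$, which completes the proof.
\end{proof}

\subsection{Collapsing at most $k$ sets in finite state CTMCs}\label{sub3}

In this subsection, $k$ is a positive integer and $w\in\mathcal{K}$ has nonempty sets $A_w$ and $B_w$. Divide $E$ into the cells
\[
V_0=B_w,\qquad V_l=\Big\{\frac{l-1}k<w\le\frac lk\Big\}\setminus A_w\quad(1\le l\le k),\qquad V_{k+1}=A_w,
\]
some of which may be empty. For $1\le l\le k$, let $\phi_l$ be a $C^1$ piecewise quadratic function that increases from $0$ to $1$ on $[(l-1)/k,l/k]$ and is constant on either side, with $|\phi_l'|\le2k$ and $|\phi_l''|\le4k^2$. Put $\psi_l=\phi_l\circ w$. Taylor's formula gives
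\[
Q\psi_l(x)=\phi_l'(w(x))\,Qw(x)+\sum_{y\ne x}Q(x,y)\int_{w(x)}^{w(y)}\phi_l''(s)\,(w(y)-s)\,\mathrm{d}s.
\]
The derivatives of the different $\phi_l$ vanish outside disjoint open subintervals of $(0,1)$, up to a null set in the case of $\phi_l''$. Hence, for finite or infinite $E$,
\begin{equation}\label{taylor}
\sum_{l=1}^k\pi(|Q\psi_l|)\le4k^2J_k(w).
\end{equation}

For the rest of the subsection, let $E$ be finite. We will observe the chain only in a chosen family of cells, and then apply Lemma \ref{cuts} to the flux between them. Let $H\subset\{0,\ldots,k+1\}$ contain $0$ and $k+1$, and put $V_H=\bigcup_{i\in H}V_i$. For $j\in H$, let $h_j(y)$ be the probability that the chain started at $y$ is in $V_j$ at the first time $t\ge0$ at which it is in $V_H$. For distinct $i,j\in H$, define
\[
N(i,j)=\sum_{x\in V_i}\sum_{y\ne x}F(x,y)h_j(y).
\]
A \emph{passage} from $V_i$ to $V_j$ is a piece of the path that begins with a jump from a state of $V_i$ and ends, in $V_j$, as soon as the chain is again in $V_H$. It may consist of a single jump. Distinct passages have no jump in common. By stationarity and the strong Markov property, $TN(i,j)$ is the $\mathbb{P}_\pi$-expected number of passages from $V_i$ to $V_j$ that begin in $(0,T]$.

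\begin{lemma}\label{hubs}
The set $H$ can be chosen so that it contains no two consecutive integers and
\[
\sum_{i,j\in H,\ i\ne j}N(i,j)(j-i)^2\le Ck^2J_k(w).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: crossings.} Let $\ell_t$ be the index of the cell containing $X_t$. For $1\le l\le k$, consider the most recent value of $\ell_s$, $s\le t$, that differs from $l$. Put $\sigma_l(t)=1$ if this value is below $l$, $\sigma_l(t)=-1$ if it is above $l$, and $\sigma_l(t)=0$ if there is none. Call $t$ a \emph{crossing} of $l$ if $\sigma_l(t-)\sigma_l(t)=-1$, and let $\kappa_t$ be the number of $l$ of which $t$ is a crossing.

The function $\psi_l$ takes values in $[0,1]$. It equals $0$ on the cells below $l$ and $1$ on the cells above $l$. Telescoping between the changes of $\sigma_l$, we see that the number of crossings of $l$ in $(0,T]$ is at most
\[
\sum_{t\le T}\sigma_l(t-)\big(\psi_l(X_t)-\psi_l(X_{t-})\big).
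\]
The expectation of this sum is $\mathbb{E}_\pi\int_0^T\sigma_l(t)Q\psi_l(X_t)\,\mathrm{d}t\le T\pi(|Q\psi_l|)$. By (\ref{taylor}), it follows that $\mathbb{E}_\pi\sum_{t\le T}\kappa_t\le4k^2TJ_k(w)$.

If $t$ is a crossing of $l$, then either $l=\ell_{t-}$ or $l$ lies strictly between $\ell_{t-}$ and $\ell_t$. So $(\kappa_t-1)^+\le k|w^\circ(X_t)-w^\circ(X_{t-})|$. Using $\kappa^2\le2\kappa+((\kappa-1)^+)^2$ and $2D(w^\circ)\le J_k(w)$, we obtain
\begin{equation}\label{crossings}
\mathbb{E}_\pi\sum_{t\le T}\kappa_t^2\le9k^2TJ_k(w).
\end{equation}

\emph{Step 2: passages.} Let $H$ contain no two consecutive integers. For a jump time $t$, let $\nu_t$ be the number of distinct cells visited before $t$ and after the last visit to $V_H$ in $[0,t)$. If there is no such visit, count all cells visited in $[0,t)$.

Consider a passage from $V_i$ to $V_j$ with $j>i$, so that $j\ge i+2$. Let $t_1<\cdots<t_m$ be its jump times at which $\ell_t$ exceeds both $i$ and all earlier values in the passage. For each $l$ with $i<l<j$, the first time in the passage at which $\ell_t>l$ is one of the $t_p$, and it is a crossing of $l$. Hence $j-i-1\le\sum_p\kappa_{t_p}$. Moreover $\nu_{t_p}\ge p-1$, because the cells entered at $t_1,\ldots,t_{p-1}$ are distinct. By the Cauchy--Schwarz inequality and $4\sum_pp^{-2}<7$,
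\[
(j-i)^2\le4(j-i-1)^2\le7\sum_pp^2\kappa_{t_p}^2\le7\sum_p(\nu_{t_p}+1)^2\kappa_{t_p}^2.
\]
Passages with $j<i$ are treated symmetrically. At most one passage that begins in $(0,T]$ is unfinished at time $T$. Therefore
\begin{equation}\label{passages}
T\sum_{i\ne j}N(i,j)(j-i)^2\le(k+1)^2+7\,\mathbb{E}_\pi\sum_{t\le T}(\nu_t+1)^2\kappa_t^2.
\end{equation}

\emph{Step 3: a random choice of $H$.} Let $\xi_1,\ldots,\xi_k$ be independent fair bits, independent of the chain, and put
\[
H=\{0,k+1\}\cup\{l:\ 2\le l\le k-1,\ \xi_l=1,\ \xi_{l+1}=0\}.
\]
This set contains no two consecutive integers. Any $n$ distinct indices in $\{1,\ldots,k\}$ include at least $(n-2)/2$ of equal parity in $\{2,\ldots,k-1\}$, and these belong to $H$ independently with probability $1/4$. So a fixed set of $n$ indices misses $H$ with probability at most $(3/4)^{(n-2)/2}$.

Condition on the path. The numbers $\kappa_t$ do not depend on $H$. If $\nu_t\ge n$, then the indices of the $n$ distinct cells visited most recently before $t$ miss $H$, and these indices are determined by the path. Hence the conditional expectation of $(\nu_t+1)^2$ is at most $\sum_{n\ge0}(2n+1)(3/4)^{(n-2)/2}\le C$. Average (\ref{passages}) over $H$, apply (\ref{crossings}), divide by $T$, and let $T\to\infty$. The required bound holds on average, and therefore for some $H$.
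\end{proof}

\begin{lemma}\label{finite}
Let $E$ be finite. There are disjoint nonempty sets $G_1,\ldots,G_n$, with $n\le k$ and $G_n\supset A_w$, such that the chain obtained by collapsing each of them satisfies
\[
\eta(\Qt)\le\frac{CJ_k(w)}{\pi(A_w)\pi(B_w)^2}.
\]
\end{lemma}

\begin{proof}
Take $H$ from Lemma \ref{hubs} and discard the indices of empty cells. Then $|H|-1\le(k+1)/2\le k$. Passages into and out of a given cell alternate, so $\sum_{j\ne i}N(i,j)=\sum_{j\ne i}N(j,i)$. Thus the CTMC on $H$ with rates $|H|N(i,j)$ has the uniform invariant distribution and flux $N$. It is irreducible because $X_t$ is.

Apply Lemma \ref{cuts}(iii) to this chain, with $v(i)=i/(k+1)$ and $\rho=1/2$. By Lemma \ref{hubs}, the Dirichlet form of $v$ is at most $CJ_k(w)$. We obtain a partition $H_0,\ldots,H_n$ of $H$, with $0\in H_0$, $k+1\in H_n$ and $n\le k$. We also obtain a function $f$ on $H$, constant on each part, with $f=0$ on $H_0$ and $f=1$ on $H_n$, such that the numbers
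\[
S_p=\sum_{i\in H_p}\sum_{j\ne i}N(i,j)\big(f(j)-f(i)\big)
\]
satisfy $S_p=0$ for $0<p<n$ and $-S_n\le CJ_k(w)$.

Put $G_p=\bigcup_{i\in H_p}V_i$ and $\hat f=\sum_{j\in H}f(j)h_j$. Then $\hat f=f(i)$ on $V_i$ for $i\in H$, and $Q\hat f=0$ outside $V_H$. The definition of $N$ gives $\pi(Q\hat f;G_p)=S_p$. Collapse $G_1,\ldots,G_n$ and leave every other state as a one-point block. By (\ref{average}), $\hat f$ satisfies the hypotheses of Lemma \ref{escape} for $\Qt$, with $o=G_n$ and $B=G_0\supset B_w$. Since $-\Qt\hat f(G_n)=-S_n/\pi(G_n)$, the assertion follows.
\end{proof}

\subsection{Infinite state CTMCs}\label{sub4}

When $E$ is infinite, one of the collapsed sets must have finite complement. The next lemma arranges this without using an additional set.

\begin{lemma}\label{tail}
Let $E$ be infinite, and let $w\in\mathcal{K}$ satisfy $A_w\ne\emptyset$ and $\pi(B_w)\ge1/2$. There is $w'\in\mathcal{K}$ such that $A_{w'}$ contains $A_w$ and has finite complement, $\pi(B_{w'})\ge1/3$, and $J_k(w')\le2J_k(w)$.
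\end{lemma}

\begin{proof}
By irreducibility, $J_k(w)>0$. Choose a finite set $K$ such that $w$ equals a constant $\alpha$ outside $K$, $\pi(K^c)\le1/6$, and $\pi(|Qw|;K^c)\le J_k(w)/2$. For ${}_{(n)}E\supset K$, let $\chi_n(x)$ be the probability that the chain started at $x$ is in ${}_{(n)}E^c$ before it is in $K$. Then $\chi_n\in\mathcal{K}$, and $\chi_n\to0$ pointwise by recurrence. The function $Q\chi_n$ is nonnegative on $K$, nonpositive on ${}_{(n)}E^c$, and zero elsewhere. Hence, by dominated convergence,
\[
\pi(|Q\chi_n|)=2D(\chi_n)=2\pi(Q\chi_n;K)\longrightarrow0.
\]

Put $\beta=(1-\alpha)^+$ and $w'=w+\beta\chi_n$. Then $w'\ge w$, $w'=w$ on $K$, and $w'\ge1$ on ${}_{(n)}E^c$. This gives the claims about $A_{w'}$ and $B_{w'}$.

Consider the sum in the definition of $J_k(w')$. The pairs with an endpoint in $K$ have finite total flux, so their contribution converges to the corresponding one for $w$. The other pairs contribute at most $2\beta^2D(\chi_n)$. Finally,
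\[
\pi(|Qw'|;0<w'<1)\le\pi(|Qw|;0<w<1)+\pi(|Qw|;K^c)+\beta\pi(|Q\chi_n|).
\]
So $J_k(w')\le2J_k(w)$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Only the last inequality remains. Let $\delta>\Lambda_k(Q)$ and take $w$ from Lemma \ref{window}. If $E$ is finite, Lemma \ref{finite} gives $\eta_k(Q)\le C\delta$.

If $E$ is infinite, pass to the function $w'$ of Lemma \ref{tail}. First collapse a set with finite complement on which $w'$ is constant. This set lies in $A_{w'}$, so $J_k(w')$, $\pi(A_{w'})$ and $\pi(B_{w'})$ are the same for the resulting finite chain. Apply Lemma \ref{finite} to that chain. Collapsing in two stages is the same as collapsing once, and the state created in the first stage lies in $G_n$. The final chain therefore belongs to $\mathcal{C}_k$, and again $\eta_k(Q)\le C\delta$. Letting $\delta\downarrow\Lambda_k(Q)$ completes the proof.
\end{proof}

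\section{Application to the Singular Value Gap}\label{sec4}

It remains to identify $\Lambda_1(Q)$.

\begin{lemma}\label{one}
We have $\Lambda_1(Q)/4\le\gamma(Q)\le C\Lambda_1(Q)$.
\end{lemma}

\begin{proof}
The first inequality follows from Lemmas \ref{limit} and \ref{tanaka}. For the second, we may assume that $\gamma(Q)>0$. Let $\delta>\Lambda_1(Q)$, take $w$ from Lemma \ref{window} with $k=1$, and let $\psi=\psi_1$ be as in (\ref{taylor}). Then $0\le\psi\le1$, $\psi=1$ on $A_w$ and $\psi=0$ on $B_w$. Hence
\[
\mathrm{Var}_\pi(\psi)\ge\pi(A_w)\pi(B_w)\ge\frac{\pi(A_w)}2,\qquad\pi(|Q\psi|)\le640\,\delta\,\pi(A_w).
\]
By (\ref{forward}), $\langle\psi,\psi-P_t\psi\rangle\le t\pi(|Q\psi|)$. Integrate this against $se^{-st}\,\mathrm{d}t$ with $s=\gamma(Q)/2$. Since $\|sR_s\|_0\le1/2$ by (\ref{resolvent}), we obtain
\[
\frac12\mathrm{Var}_\pi(\psi)\le\langle\psi,\psi-sR_s\psi\rangle\le\frac{2\pi(|Q\psi|)}{\gamma(Q)}.
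\]
Thus $\gamma(Q)\le5120\,\delta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Theorem \ref{thm2} with $k=1$ and Lemma \ref{one} give the first assertion. The second follows from Theorem \ref{thm2} and $\Lambda_k(Q)\ge\Lambda_1(Q)/k\ge c\,\gamma(Q)/k$.
\end{proof}

\end{document}
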